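# A Reverse Generalized Cut-Set Bound with Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized cut-set bound of Gohari and Anantharam is a necessary condition for lossy function computation over a discrete memoryless network. We determine how far it is from being sufficient. Consider $m\ge3$ nodes, one receiver, bounded alphabets at the other nodes, and a distortion measure with values in $[0,1]$. If the bound allows distortion $D$ at one channel use per source symbol, then $D+\epsilon$ is achievable with $O(\epsilon^{-(2m-4)})$ uses per symbol, and this exponent is optimal. For a single message, a small cut-set bound $\delta$ guarantees a capacity of order $\delta^{m-1}$ and no more. We also give binary linear networks whose cut-set bound is arbitrarily close to one bit and whose capacity is exponentially small in $m$.

## I. Introduction

In a multiterminal network with correlated sources, a node may need only an approximation to a function of what the other nodes observe. Gohari and Anantharam [1] gave an outer bound for this problem that applies to every discrete memoryless network. They represent the task by a virtual channel from the sources to the reconstructions, and require that no cut carry more information in the virtual channel than in the physical one. In this paper we ask what can be achieved when this requirement is met. The answer limits every possible improvement of their bound.

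Most general guarantees relative to the cut-set bound are additive. Those of [2] and [3] lose an amount linear in the number of nodes, and for Gaussian networks a linear loss is unavoidable [4], [5]. Such guarantees say nothing when the cuts carry less than one bit. For Gaussian networks with independent noises, [2] also gives a multiplicative guarantee that is polynomial in the maximum degree. Exact answers cannot be expected in general, since the capacity of a Gaussian relay network can be uncomputable [6]. For function computation, cut-set bounds are known to be loose by unbounded factors [7], [8], [9]. We are not aware of an earlier multiplicative guarantee valid for all discrete memoryless networks, even for a single message.

We prove such guarantees for three problems, and construct matching examples. Suppose that there is one receiver and that the alphabets at the other nodes have size at most $a$. Put $L=\lfloor\log_2a\rfloor$. The worst cases are then as follows, with absolute constants inside $\Theta$.

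- If the bound allows distortion $D$ for a measure with values in $[0,1]$, and $m\ge3$, then reaching $D+\epsilon$ takes $\Theta(L/\epsilon^2)^{m-2}$ channel uses per symbol, up to a factor $a$.
- If the bound allows exact computation of a function, then reaching symbol error probability $\epsilon$ takes $\Theta(L/\epsilon)^{m-1}$ uses per symbol.
- If the cut-set bound for a single message is at least $\delta\le1/2$ nats, then the capacity is $L\cdot\Theta(\delta/L)^{m-1}$.

The examples for these three statements give the receiver a large output alphabet. We also give examples in which every alphabet is binary.

The closest earlier work is the modulo-sum relay channel of Aleksic, Razaghi and Yu [10], in which a relay observes only the noise on the direct link. Our basic example with three nodes and $L=1$ is their channel with uniform noise, and their capacity formula already gives the order $\delta^2$ in that case. Our converse iterates theirs along a chain of relays. Exponential behavior in the length of a line network also appears in [11], for relays restricted to a fixed blocklength. Our relays are unrestricted.

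The achievability proofs repeatedly apply a crude form of compress-and-forward [12], and rest on two lemmas. The first shows that whenever a cut has positive capacity, some nodes can signal across it without cooperating. The fewer such nodes there are, the higher their guaranteed rates. The second converts a test channel that depends on the decoder's side information into one that does not. It bounds the Wyner–Ziv rate by a multiple of the squared conditional rate, at the price of a small increase in distortion. This complements the additive bound of Zamir [13].

Section II fixes the notation. Section III states the results and the two main lemmas, and Section IV proves them. Appendices A and B contain the two lemmas just described.

## II. Definitions and Notation

All random variables are finite, and information is measured in nats. We write $[m]=\{1,\dots,m\}$ and $X_S=(X_i:i\in S)$. Bold letters denote sequences over time. Bits take the values $\pm1$.

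**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $q(y_{[m]}\mid x_{[m]})$ | The network; node $1$ is the receiver |
| $W=(W_1,\dots,W_m)$ | The sources |
| $M$, $\widehat M$ | The function wanted by node $1$, and its reconstruction |
| $a$, $L$ | The alphabet bound $a\ge2$, and $\lfloor\log_2a\rfloor$ |
| $B(D)$ | Channel uses per source symbol needed for distortion $D$ |
| $c(S)$ | Capacity of the cut into $S$ |
| $C$, $\overline C$ | Capacity for one message, and its cut-set bound |
| $K$, $K_0$, $A$ | Absolute constants |

Note that $1+\ln a\le3L$. The binary symmetric channel whose noise has mean $x$ has capacity
$$\kappa(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
The series shows that, for $|x|\le 1$ and $0\le\rho\le1$,
$$x^2/2\le\kappa(x)\le x^2\ln2,\qquad \kappa(\rho x)\le\rho^2\kappa(x).\tag{1}$$

**Definition 1.** An *instance* consists of a network $q$, a law for $W$, a function $M=f(W)$, and a distortion measure $\Delta(M,\widehat M)$ with values in $[0,1]$. In an $(n,N)$-code, node $i$ observes its component of $n$ i.i.d. copies of $W$, and the network is used $N$ times. Each input of a node is a function of its source sequence and its past outputs. At the end, node $1$ forms $\widehat{\mathbf M}$ from its source sequence and its outputs. There are no input constraints.

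Let $B(D)$ be the infimum of all $b$ with the following property: for every $\eta>0$ and all large $n$, some $(n,N)$-code with $N\le(b+\eta)n$ has expected average distortion at most $D+\eta$. An admissible source in the sense of [1] has $B(D)\le1$.

**Definition 2.** An instance is *$a$-bounded* if $X_i$, $Y_i$ and $W_i$ take at most $a$ values for every $i\ge2$. The alphabets at node $1$ may be any finite sets. For a network without sources, only $X_i$ and $Y_i$ are restricted.

**Definition 3.** For $1\in S\subsetneq[m]$ let
$$c(S)=\max_{p(x_{[m]})}I(X_{S^c};Y_S\mid X_S),$$
and put $c([m])=0$. Equivalently, $c(S)$ is the largest capacity of the channel from $x_{S^c}$ to $y_S$ over all fixed values of $x_S$.

As in [1], a set $\Psi$ of input laws is *permissible* if it contains the joint law of the inputs at every time in every code. With one receiver, Theorem 1 of [1] asks for a test channel $p(\widehat m|w)$ with $\mathbb E\Delta(M,\widehat M)\le D$, and a law $p(x_{[m]},z)$ with every $p(x_{[m]}|z)\in\Psi$, such that
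$$I(W;\widehat M\mid W_S)\le I(X_{S^c};Y_S\mid X_S,Z)\qquad\text{for all }S\ni1.\tag{2}$$

**Definition 4.** The distortion $D$ *passes the strong test* if (2) can be met with constant $Z$ for every permissible $\Psi$. It *passes the weak test* if some test channel with $\mathbb E\Delta(M,\widehat M)\le D$ satisfies
$$I(W;\widehat M\mid W_S)\le c(S)\qquad\text{for all }S\ni1.\tag{3}$$

Condition (2), for any $\Psi$, implies (3). Our guarantees assume only the weak test, and our examples pass the strong one. The results therefore do not depend on how $\Psi$ is chosen.

**Definition 5.** Given a source node $s\ne1$, let $C$ be the supremum of the rates at which $s$ can send a message to node $1$ with vanishing error probability. Nodes may use private randomness. The cut-set bound is
$$\overline C=\max_{p(x_{[m]})}\ \min_{S:\,1\in S,\ s\notin S}I(X_{S^c};Y_S\mid X_S).$$

## III. Statement of the Results

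There is an absolute constant $K$ for which the following three theorems hold for every $a\ge2$.

**Theorem 1.** *Let $m\ge3$ and $0<\epsilon\le1/4$.*

*(a) If $D$ passes the weak test in an $a$-bounded instance with $m$ nodes, then*
$$B(D+\epsilon)\le a\,(KL/\epsilon^2)^{m-2}.$$

*(b) There are an $a$-bounded instance with $m$ nodes and Hamming distortion, and a $D$ that passes the strong test, such that*
$$B(D+\epsilon)\ge\big(L/(96\epsilon^2)\big)^{m-2}.$$

*For $m=2$, part (a) holds with the bound $Ka/\epsilon$.*

**Discussion.** By part (a), no valid outer bound can exclude distortion $D+\epsilon$ once the bandwidth exceeds the stated amount. By part (b), the true region excludes it almost up to that amount.

The exponent has the following explanation. The receiver may be able to understand a node only after collecting the raw outputs of nodes that it already understands. Those nodes may be unable to tell which of their outputs matter. Across a cut of capacity $\delta$, each new node then multiplies the cost by about $L/\delta$. A cut of capacity $\epsilon^2$ can change the distortion by about $\epsilon$, which suggests the exponent $2(m-1)$. However, the last node needs to send only a very noisy description of its source, and this saves one factor of $\epsilon^{-2}$.

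Exact computation has a different exponent.

**Theorem 2.** *Let $m\ge2$ and $0<\epsilon\le1/4$, and let $\Delta$ be the Hamming distortion.*

*(a) If $D=0$ passes the weak test in an $a$-bounded instance with $m$ nodes, then $B(\epsilon)\le(KL/\epsilon)^{m-1}$.*

*(b) There is an $a$-bounded instance with $m$ nodes in which $D=0$ passes the strong test and $B(\epsilon)\ge(L/(24\epsilon))^{m-1}$.*

In particular, the exponent of $1/\epsilon$ in Theorem 1 is also optimal for $m=2$.

**Theorem 3.** *Let $m\ge2$ and $0<\delta\le1/2$.*

*(a) Every $a$-bounded network with $m$ nodes and $\overline C\ge\delta$ has $C\ge L\,(\delta/(KL))^{m-1}$.*

*(b) Some $a$-bounded network with $m$ nodes has $\overline C\ge\delta$ and $C\le L\,(2\delta/L)^{m-1}$.*

The exponential loss does not depend on a large alphabet at the receiver.

**Theorem 4.** *The following networks exist with all input and output alphabets of size at most two. In each, independent uniform inputs attain the stated lower bound on $\overline C$.*

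*(a) For even $m$ and $0<\rho<1$, there is an $m$-node network, called the ladder, with*
$$\overline C\ge\kappa(\rho)\qquad\text{and}\qquad\tfrac12\rho^m\le C\le\rho^m\ln2.$$
*Its outputs are linear over $\mathbb F_2$ in the inputs and in independent Bernoulli noise variables.*

*(b) Partition the nodes of the ladder into $t$ classes in any way, and merge each class into one node. The resulting network has capacity at least $(\kappa(\rho)/3)^{t-1}$.*

*(c) For $m\ge2$ and $0<\delta\le1/30$, there is an $m$-node network with $\overline C\ge\delta$ and $C\le(17\ell\delta)^{m-1}$, where $\ell=\min\{m-1,\lceil\ln(1/\delta)\rceil\}$.*

**Corollary 1.** *The following instances exist with all alphabets of size at most two and Hamming distortion.*

*(a) For even $m$, there is an instance in which $D=1/(2\sqrt m)$ passes the strong test, while $B(D')\le b$ implies $D'\ge\frac12-\sqrt b\,e^{-\sqrt m/2}$.*

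*(b) For $m\ge3$ and $0<\epsilon\le(48(m-1))^{-1/2}$, there is an instance in which some $D$ passes the strong test and $B(D+\epsilon)\ge2(48(m-1))^{1-m}\,\epsilon^{-(2m-4)}$.*

**Remark 1.** One might try to improve on cuts by merging the nodes into $t$ classes, solving each merged network exactly, and taking the best partition. For fixed $\rho$, Theorem 4(b) shows that this bound is still exponentially loose when $t=o(m)$.

**Remark 2.** Suppose that several nodes have demands, as in [1], that all distortion measures take values in $[0,1]$, and that the alphabet bound holds at every node. The conclusion of Theorem 1 of [1] implies the weak test for each receiver. Serving the receivers in turn shows that Theorems 1(a) and 2(a) hold for all of them at once, with an extra factor $m$.

**Remark 3.** Apart from constants, two gaps remain. We do not know whether the factor $a$ in Theorem 1(a) is needed, or whether $\ell$ can be removed from Theorem 4(c).

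### A. The Main Lemmas

Say that a set $S\ni1$ *can be gathered at cost $g$* if the following holds. With $gn+o(n)$ channel uses, every node of $S\setminus\{1\}$ can convey an arbitrary string in $[a]^n$ to node $1$, and the error probability tends to zero uniformly in the strings.

**Lemma 1.** *There is an absolute constant $A\ge1$ such that every $a$-bounded network has a chain*
$$\{1\}=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_t$$
*with the following properties. We have $c(S_j)>0$ for $j<t$, and $c(S_t)=0$. With $\delta_j=\min\{1,c(S_j)\}$, each $S_j$ can be gathered at a cost $g_j$ satisfying*
$$1+g_j\le\frac{(AL)^{|S_j|-1}}{\delta_0\delta_1\cdots\delta_{j-1}}.\tag{4}$$

All our examples come from one network. The *chain network* with parameters $(k,L,\rho)$ has $m=k+1$ nodes and source $s=k+1$. Nodes $2,\dots,k+1$ have binary inputs. Node $1$ has no input and node $s$ has no output. At each use, the network draws the following variables independently of each other and of the inputs:

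- keys $E_2,\dots,E_k$, uniform on $\{\pm1\}^L$;
- indices $J_1,\dots,J_k$, uniform on $[L]$;
- noise bits $F_1,\dots,F_k$, each with mean $\rho$.

Let $E_1$ be the all-ones vector. *Link $j$* carries the bit
$$O_j=X_{j+1}\,E_j[J_j]\,F_j,\qquad 1\le j\le k.$$
Relay $j$, for $2\le j\le k$, observes only $Y_j=E_j$. Node $1$ observes all the pairs $(O_j,J_j)$. Thus each relay holds the key to the next link, but does not know which key bit was used or whether it was flipped.

**Lemma 2.** *The chain network has the following properties.*

*(i) With independent uniform inputs, $I(X_{S^c};Y_S|X_S)\ge\kappa(\rho)$ whenever $1\in S\ne[m]$.*

*(ii) Suppose that node $s$ holds a random variable $V$, that each relay holds a private random variable, and that these variables are mutually independent. Then every code with $N$ channel uses satisfies*
$$I(V;\mathbf Y_1)\le N\,\kappa(\rho)\,(\rho^2/L)^{k-1}.$$

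## IV. Proofs

**Proof of Lemma 1.** The set $S_0=\{1\}$ can be gathered at cost $0$. Suppose that $S$ can be gathered at cost $g$ and that $c(S)>0$. For $v\notin S$, let $c_v$ be the largest capacity of the channel from $x_v$ to $y_S$ over all fixed values of the other inputs.

*Step 1: forwarding.* Let $c_v>0$. To send $nR$ nats, node $v$ uses a channel code of length $N=nR/c_v+o(n)$ with vanishing maximal error, while all other inputs stay at their best fixed values. The nodes of $S\setminus\{1\}$ then convey their $N$ outputs to node $1$ in $gN+o(N)$ further uses. Node $1$ now has $\mathbf Y_S$ and decodes. Hence
$$v\text{ can send to node }1\text{ at a cost of }(1+g)/c_v\text{ uses per nat.}\tag{5}$$

*Step 2: choosing the new nodes.* List $S^c$ as $v_1,\dots,v_k$ with $c_{v_1}\ge\dots\ge c_{v_k}$. Let $C_i$ be the largest capacity from $(x_{v_i},\dots,x_{v_k})$ to $y_S$ over all fixed values of the other inputs. Then $C_1=c(S)$, and we put $C_{k+1}=0$. Lemma 3 in Appendix A gives
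$$C_i\le K_0c_{v_i}+K_0L\,C_{i+1}.$$
Iterating, we obtain $c(S)\le\sum_{r=1}^kK_0^rL^{r-1}c_{v_r}$. Since $\sum_{r\le k}2^{-r}<1$, there is an $r$ with
$$c_{v_1}\ge\dots\ge c_{v_r}\ge\frac{c(S)}{(2K_0)^rL^{r-1}}.$$

*Step 3: the new cost.* Let $S'=S\cup\{v_1,\dots,v_r\}$ and $\delta=\min\{1,c(S)\}$. Gather $S$, and then let each new node send its $n\ln a\le3Ln$ nats by (5). This gathers $S'$ at a cost $g'$ with
$$1+g'\le(1+g)\Big(1+\frac{3r(2K_0L)^r}{\delta}\Big)\le(1+g)\frac{(8K_0L)^r}{\delta},$$
because $1+3r\le4^r$. Take $A=8K_0$ and repeat until the cut capacity is zero. ∎

**Proof of Lemma 2.** (i) Let $j+1$ be the smallest node outside $S$. Then nodes $1$ and $j$ belong to $S$, so $Y_S$ determines $O_jE_j[J_j]=X_{j+1}F_j$. The pair $(X_{j+1},F_j)$ is independent of $X_S$, which gives the claim.

(ii) Put
$$U_j=(\mathbf O_1,\mathbf J_1,\dots,\mathbf O_j,\mathbf J_j),\qquad\alpha_j=I(\mathbf X_{j+1};U_j).$$
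The sequence $\mathbf X_2$ is independent of $(\mathbf F_1,\mathbf J_1)$, so $\alpha_1\le N\kappa(\rho)$. Also $I(V;\mathbf Y_1)\le\alpha_k$ by data processing. It remains to show that $\alpha_j\le(\rho^2/L)\alpha_{j-1}$ for $2\le j\le k$.

Write $U=U_{j-1}$, and let $\mathbf G$ be the sequence of the $N$ bits $E_j[J_j]F_j$. The sequence $\mathbf X_{j+1}$ depends only on the key sequence and the private variable of node $j+1$, or on $V$ if $j=k$. It is therefore independent of $(U,\mathbf E_j,\mathbf J_j,\mathbf F_j)$. Hence
$$\begin{aligned}\alpha_j&=H(\mathbf O_j|\mathbf J_j,U)-H(\mathbf G|\mathbf J_j,U)\\&\le N\ln2-H(\mathbf G|\mathbf J_j,U)=I(\mathbf G;U|\mathbf J_j).\end{aligned}\tag{6}$$

We next use a linear form of Mrs. Gerber's lemma [14], [15]. If $e$ is a uniform bit, and $F$ has mean $\rho$ and is independent of $(e,\Gamma)$, then (1) gives
$$I(eF;\Gamma)=\mathbb E\,\kappa\big(\rho\,\mathbb E[e|\Gamma]\big)\le\rho^2\,\mathbb E\,\kappa\big(\mathbb E[e|\Gamma]\big)=\rho^2I(e;\Gamma).\tag{7}$$

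List the bits of $\mathbf E_j$ as $e_1,\dots,e_{NL}$, and put $\beta_i=I(e_i;U,e_{<i})$. The bits are independent, so $\sum_i\beta_i=I(\mathbf E_j;U)$. The pair $(\mathbf J_j,\mathbf F_j)$ is independent of $(\mathbf E_j,U)$.

Fix a value of $\mathbf J_j$. It selects a set $\mathcal A$ of $N$ indices, and $\mathbf G$ consists of independent noisy copies $\tilde e_i$ of the bits $e_i$, $i\in\mathcal A$. For this value of $\mathbf J_j$, the chain rule, data processing and (7) give
$$I(\mathbf G;U)=\sum_{i\in\mathcal A}I\big(\tilde e_i;U,(\tilde e_l)_{l\in\mathcal A,\,l<i}\big)\le\sum_{i\in\mathcal A}I(\tilde e_i;U,e_{<i})\le\rho^2\sum_{i\in\mathcal A}\beta_i.$$
Each index lies in $\mathcal A$ with probability $1/L$. Averaging over $\mathbf J_j$ and using (6), we get
$$\alpha_j\le(\rho^2/L)\,I(\mathbf E_j;U).$$
Finally, $U$ involves only links $1,\dots,j-1$, so it depends on $\mathbf E_j$ only through $\mathbf X_j$. Thus $I(\mathbf E_j;U)\le\alpha_{j-1}$. ∎

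In each example below, the sources are independent, and every node other than node $1$ has a uniform bit in its source. A code may send these bits at time one. The law of independent uniform inputs therefore belongs to every permissible set, and it suffices to check (2) for this law.

**Proof of Theorem 1.** (a) We allow any $m\ge2$. Fix a test channel satisfying (3), and take the chain of Lemma 1.

Suppose that node $1$ knows $W_S$ and draws its reconstruction from $p(\widehat m|w_S)$. By Pinsker's inequality, this changes the law of $(W,\widehat M)$ by at most $\sqrt{I(W;\widehat M|W_S)/2}$ in total variation. Some function of $W_S$ therefore has distortion at most $D+\sqrt{c(S)/2}$.

Let $j$ be the first index with $c(S_j)\le\epsilon^2$. Gathering the sources of $S_j$ gives
$$B(D+\epsilon)\le g_j.\tag{8}$$
Put $\delta=\min_{i<j}\delta_i$, with $\delta=1$ if $j=0$. Then $\delta\ge\epsilon^2$. If $j\le m-2$ or $\delta=1$, then (4) and (8) give
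$$B(D+\epsilon)\le AL\,(AL/\epsilon^2)^{m-2},$$
which is within the claimed bound.

In the remaining case $j=m-1$ and $\delta<1$. Every step of the chain then adds one node, so $S:=S_{m-2}$ omits a single node $v$. Moreover $\delta=c(S_i)$ for some $i\le m-2$. Since $S_i\subseteq S$,
$$I(W_v;\widehat M|W_S)=I(W;\widehat M|W_S)\le I(W;\widehat M|W_{S_i})\le\delta.$$
Apply Lemma 4 in Appendix B with $V=W_v$ and $U=W_S$. It gives a variable $T$ with $W_S-W_v-T$ a Markov chain and
$$I(W_v;T)\le576a\delta^2/\epsilon^2,$$
together with a function of $(W_S,T)$ whose distortion is at most $D+\epsilon$.

We use the achievability part of the Wyner–Ziv theorem [16], in its form for functions of both sources [17]. It says that for any such $T$, a message from $v$ of any rate above $I(W_v;T)$ lets a decoder holding $\mathbf W_S$ approach this distortion. So we gather the sources of $S$ and send this message by (5). Because $v$ is the only node outside $S$, we have $c_v=c(S)\ge\delta$. Therefore
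$$\begin{aligned}B(D+\epsilon)&\le g_{m-2}+(1+g_{m-2})\frac{576a\delta}{\epsilon^2}\\&\le577a\,\Big(\frac{AL}{\delta}\Big)^{m-2}\frac{\delta}{\epsilon^2}.\end{aligned}\tag{9}$$
For $m\ge3$, the last expression is nonincreasing in $\delta$. It is thus at most $577a(AL/\epsilon^2)^{m-2}$.

For $m=2$, (8) and (9) give the two bounds $AL/\delta$ and $577a\delta/\epsilon^2$. The smaller is at most their geometric mean, which is at most $Ka/\epsilon$.

(b) Take the chain network with $k=m-1$ and $\rho=4\epsilon$. Let $W_2,\dots,W_m$ be independent uniform bits, let $W_1$ be constant, and put $M=W_s$ and $D=(1-\rho)/2$.

Let $\widehat M$ be $M$ multiplied by an independent bit of mean $\rho$. The left side of (2) is $\kappa(\rho)$ if $s\notin S$, and zero otherwise. By Lemma 2(i), $D$ passes the strong test.

Now $D+\epsilon=(1-\rho/2)/2$, and the rate–distortion function of a uniform bit at this distortion is $\kappa(\rho/2)$. Lemma 2(ii) and (1) give
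$$B(D+\epsilon)\ge\frac{\kappa(\rho/2)}{\kappa(\rho)}\Big(\frac L{\rho^2}\Big)^{m-2}\ge\frac1{8\ln2}\Big(\frac L{16\epsilon^2}\Big)^{m-2}\ge\Big(\frac L{96\epsilon^2}\Big)^{m-2}.\qquad∎$$

**Proof of Theorem 2.** (a) Here $\widehat M=M$ almost surely, so (3) reads $H(M|W_S)\le c(S)$. The best guess of $M$ from $W_S$ errs with probability at most $H(M|W_S)$. Indeed, every distribution satisfies $1-p_{\max}\le-\ln p_{\max}\le H$.

Let $j$ be the first index with $c(S_j)\le\epsilon$. Gathering the sources of $S_j$ gives $B(\epsilon)\le g_j\le(AL/\epsilon)^{m-1}$.

(b) As in the examples of Orlitsky and Roche [9], we let the receiver's side information decide which bit it needs. Put $\pi=4\epsilon$ and $\delta=\pi\ln2$. Take the chain network with $k=m-1$ and $\kappa(\rho)=\delta$. The sources are independent, with the following laws:

- $W_s$ is uniform on $\{\pm1\}^L$;
- each relay has a uniform bit;
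- $W_1$ is $0$ with probability $1-\pi$, and is otherwise uniform on $[L]$.

Let $M=W_s[W_1]$ if $W_1\ne0$, and $M=1$ otherwise. Then $H(M|W_S)$ is $\delta$ if $s\notin S$, and zero otherwise. So $D=0$ passes the strong test.

Consider a code with distortion at most $\epsilon+\eta$, for small $\eta$. For each of the $nL$ bits of $\mathbf W_s$, consider the least error probability of guessing it from $\mathbf Y_1$. Let $\bar e$ be the average of these probabilities.

Node $1$ has no input, so $\mathbf W_1$ is independent of $(\mathbf W_s,\mathbf Y_1)$. The distortion is therefore at least $\pi\bar e$, and $\bar e\le1/4+\eta/\pi$. Independence of the bits, Fano's inequality and convexity of $\kappa$ give
$$I(\mathbf W_s;\mathbf Y_1)\ge nL\,\kappa(1/2-2\eta/\pi).$$
Let $\eta\to0$ and apply Lemma 2(ii). Since $\kappa(1/2)\ge1/8$ and $\rho^2\le2\delta\le6\epsilon$,
$$B(\epsilon)\ge\frac{L/8}{\delta\,(2\delta/L)^{m-2}}=\frac14\Big(\frac L{2\delta}\Big)^{m-1}\ge\Big(\frac L{24\epsilon}\Big)^{m-1}.\qquad∎$$

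**Proof of Theorem 3.** (a) Every $S_i$ that omits $s$ has $c(S_i)\ge\overline C\ge\delta$. Since $c(S_t)=0$, some set in the chain contains $s$. Let $S_j$ be the first one. Then (4) gives $g_j\le(AL/\delta)^{m-1}$, and so
$$C\ge(\ln a)\Big(\frac{\delta}{AL}\Big)^{m-1}\ge L\Big(\frac\delta{2AL}\Big)^{m-1}.$$

(b) Take the chain network with $k=m-1$ and $\kappa(\rho)=\delta$, so that $\rho^2\le2\delta$. Lemma 2 and Fano's inequality give $\overline C\ge\delta$ and
$$C\le\delta(2\delta/L)^{m-2}\le L(2\delta/L)^{m-1}.\qquad∎$$

**Proof of Theorem 4.** Start from the chain network with $L=1$, so that $O_j=X_{j+1}E_jF_j$. Split the $k$ links into $r$ nonempty consecutive groups, each of size at most $\ell$.

Replace the receiver by $r$ *collectors* $u_1,\dots,u_r$. Here $u_1$ is node $1$, and the others have binary inputs. There are now $m=k+r$ nodes, and the source is still node $k+1$. Collector $u_i$ observes the single bit
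$$Y_{u_i}=X_{u_{i+1}}\cdot\operatorname{Maj}(O_j:j\text{ in group }i).$$
We put $X_{u_{r+1}}=1$, and ties are broken by fresh fair coins.

*The converse.* The inputs of the collectors affect only other collectors. Hence $\mathbf Y_1$ is a function of $(\mathbf O_1,\dots,\mathbf O_k)$ and of independent randomness. By Lemma 2(ii), under the same independence assumption,
$$I(V;\mathbf Y_1)\le N\kappa(\rho)\rho^{2(k-1)}\le N\rho^{2k}\ln2.\tag{10}$$

*The cuts.* For link $j$ in group $i$, call nodes $j$ and $u_i$ its *listeners*. Call node $j+1$, and $u_{i+1}$ if $i<r$, its *transmitters*. Every node other than $1$ is a transmitter of some link. Every listener is either node $1$ or a transmitter of an earlier link.

Let $1\in S\ne[m]$, and take the first link that has a transmitter outside $S$. Its listeners must lie in $S$. Say that it is link $j$, in group $i$, and that this group has size $\sigma$.

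Use independent uniform inputs. The bit $\xi=X_{j+1}X_{u_{i+1}}$ is then uniform and independent of $X_S$. The bits $O_1,\dots,O_k$ are independent, uniform and independent of $F_j$. The nodes of $S$ can form $E_jY_{u_i}$, and
$$\mathbb E[\xi E_jY_{u_i}]=\mathbb E[F_jO_j\operatorname{Maj}]=\rho\mu,\qquad\mu=\mathbb E|\Sigma|/\sigma,$$
where $\Sigma$ is the sum of the $O$'s in the group.

If $\sigma=1$, then $\mu=1$. In general $\mathbb E\Sigma^2=\sigma$ and $\mathbb E\Sigma^4\le3\sigma^2$. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{\sigma/3},$$
so $\mu\ge(3\ell)^{-1/2}$. By Fano's inequality,
$$I(X_{S^c};Y_S|X_S)\ge I(\xi;E_jY_{u_i})\ge\kappa(\rho\mu).\tag{11}$$

(a) The ladder is the case $\ell=1$ and $r=k=m/2$. Every output is a product of inputs and noise bits, so the network is linear over $\mathbb F_2$. Inequalities (10) and (11) give $C\le\rho^m\ln2$ and $\overline C\ge\kappa(\rho)$.

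For the lower bound on $C$, let every relay and every collector other than $u_1$ repeat its most recent output. The product $E_jY_{u_j}$ at one time then equals $F_j$ times the product $E_{j+1}Y_{u_{j+1}}$ at the previous time. Also $E_kY_{u_k}=X_sF_k$. Node $1$ therefore sees a delayed binary symmetric channel whose noise has mean $\rho^k$. Hence $C\ge\kappa(\rho^k)\ge\rho^m/2$.

(b) Let $S$ be a union of classes that contains node $1$. Suppose that each class in $S$ can send to the receiver at a cost of at most $\gamma\ge1$ uses per nat. This holds with $\gamma=1$ when $S$ is the receiver's class.

If $S\ne[m]$, some link $j$ has its listeners in $S$ and a transmitter $v$ outside $S$. With all other inputs fixed, $E_jY_{u_j}$ is the output of a binary symmetric channel of capacity $\kappa(\rho)$ with input $X_v$. Each use of this channel requires the listeners to forward at most two bits. The class of $v$ can therefore send at cost
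$$(1+2\gamma\ln2)/\kappa(\rho)\le3\gamma/\kappa(\rho).$$
The class of the source is reached after at most $t-1$ such steps.

(c) Take $r=\lceil m/(\ell+1)\rceil$, $k=m-r$ and $\rho^2=6\ell\delta$. We have $\rho\le1$, because $(1+\ln(1/\delta))\delta\le1/6$ for $\delta\le1/30$.

We check that the groups exist. Clearly $k\le r\ell$. If $\ell=m-1$, then $r=1\le k$. Otherwise $\ell\ge4$ and $m\ge6$, so $r\le(m+4)/5\le k$.

By (11) and (1), $\overline C\ge\rho^2/(6\ell)=\delta$. By (10), $C\le(6\ell\delta)^{m-r}$, which settles the case $r=1$. If $r>1$, then $\ell\ge\ln(1/\delta)$ and $r-1\le(m-1)/(\ell+1)$. Hence
$$(6\ell\delta)^{-(r-1)}\le\delta^{-(r-1)}\le e^{m-1}.$$
The claim follows from $6e<17$. ∎

**Proof of Corollary 1.** In both parts, give every node other than node $1$ an independent uniform bit, let $W_1$ be constant, and put $M=W_s$. As in the proof of Theorem 1(b), the distortion $(1-x)/2$ passes the strong test if every cut in (11) has value at least $\kappa(x)$.

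(a) Use the ladder with $\rho=1-m^{-1/2}$, and take $x=\rho$. Suppose that $D'\le1/2$ and $B(D')\le b$. The rate–distortion converse and (10) give
$$(1-2D')^2/2\le\kappa(1-2D')\le b\rho^m\ln2\le be^{-\sqrt m}.$$
This implies the claim.

(b) Use one collector, $k=\ell=m-1$ and $\rho=4\epsilon\sqrt{3(m-1)}$. By (11) we may take $x=4\epsilon$, so $D=1/2-2\epsilon$. By (10),
$$B(D+\epsilon)\ge\kappa(2\epsilon)\,\rho^{-2(m-1)}\ge2\epsilon^2\big(48(m-1)\epsilon^2\big)^{1-m}.\qquad∎$$

## Appendix A: The gain from cooperation between two inputs

**Lemma 3.** *There is an absolute constant $K_0\ge1$ with the following property. Let $P(y|x,x')$ be a channel in which $x$ takes at most $a$ values, and fix $x_0'$. Let $c$ be the capacity of $P(y|x,x_0')$. Let $c'$ be the largest capacity from $x'$ to $y$ over all fixed $x$. Then every joint input law satisfies*
$$I(X,X';Y)\le K_0(c+Lc').$$

*Proof.* Since $I(X';Y|X)\le c'$, it suffices to bound $I(X;Y)$. Discard the values of $x$ that have probability zero. Let $P_x$ be the law of $Y$ given $X=x$, and put $P'_x=P(\cdot|x,x_0')$.

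Write $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The function $d^2$ is convex in each argument. For probability laws it is at most the relative entropy $\mathrm{KL}(P\|Q)$.

We use the fact that every row of a channel has relative entropy at most the capacity from the capacity-achieving output law [18, Theorem 4.5.1]. It gives a law $Q'$ with $\mathrm{KL}(P'_x\|Q')\le c$ for all $x$. For each $x$, it also gives a law within distance $\sqrt{c'}$ of every $P(\cdot|x,x')$, and hence of their mixture $P_x$. Therefore
$$d(P_x,P'_x)^2\le4c',\qquad d(P_x,Q')^2\le8c'+2c.$$
Let $\overline P$ be the unweighted average of the $P_x$, and define the measure $Q(y)=\max\{Q'(y),\overline P(y)\}$. Then
$$Q'\le Q,\qquad P_x\le aQ,\qquad d(Q,Q')^2\le d(\overline P,Q')^2\le8c'+2c.$$

Put
$$\psi(p,r)=p\ln\frac pr-p+r,\qquad\chi(p,r)=(\sqrt p-\sqrt r)^2\Big(1+\ln^+\frac pr\Big),$$
where $\ln^+=\max\{\ln,0\}$ and both functions vanish at $(0,0)$. The ratio $\psi/\chi$ depends only on $p/r$. It extends to a positive continuous function on $[0,\infty]$, with values $1,2,1$ at $0,1,\infty$. So $\psi$ and $\chi$ agree up to absolute constant factors. Comparisons of this kind are standard; see [19].

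We claim that if $r'\le r$ and $p\le ar$, and if $p'=0$ whenever $r'=0$, then
$$\chi(p,r)\le5\chi(p',r')+12L(\sqrt p-\sqrt{p'})^2+3(\sqrt r-\sqrt{r'})^2.\tag{12}$$
There are three cases.

1. Suppose $p\le r$. Then $\chi(p,r)=(\sqrt p-\sqrt r)^2$. Split $\sqrt p-\sqrt r$ at $\sqrt{p'}$ and $\sqrt{r'}$, and use $(x+y+z)^2\le3(x^2+y^2+z^2)$.
2. Suppose $r<p\le4p'$. Then
$$(\sqrt p-\sqrt r)^2\le(\sqrt p-\sqrt{r'})^2\le2(\sqrt p-\sqrt{p'})^2+2(\sqrt{p'}-\sqrt{r'})^2.$$
For the first term use $1+\ln(p/r)\le3L$. For the second use $1+\ln(p/r)\le(1+\ln4)(1+\ln^+(p'/r'))$.
3. Suppose $p>\max\{r,4p'\}$. Then $\chi(p,r)\le3Lp\le12L(\sqrt p-\sqrt{p'})^2$.

Apply (12) to $(p,r,p',r')=(P_x(y),Q(y),P'_x(y),Q'(y))$ and sum over $y$. Since $\sum_y\psi(P'_x(y),Q'(y))=\mathrm{KL}(P'_x\|Q')\le c$, we obtain
$$\sum_y\psi(P_x(y),Q(y))=O(c+Lc')$$
with an absolute constant. The average of the left side over $X$ equals $I(X;Y)+\sum_y\psi(P_Y(y),Q(y))$, which is at least $I(X;Y)$. ∎

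## Appendix B: Removing the side information from the encoder

**Lemma 4.** *Let $V$ take at most $a$ values, let $\Lambda(u,v,\widehat m)\in[0,1]$, and let $\delta,\epsilon>0$. Suppose that $I(V;\widehat M|U)\le\delta$. Then there are a variable $T$, with $U-V-T$ a Markov chain, and a function $\phi$ such that*
$$I(V;T)\le576\,a\,\delta^2/\epsilon^2,\qquad\mathbb E\Lambda(U,V,\phi(U,T))\le\mathbb E\Lambda(U,V,\widehat M)+\epsilon.$$

*Proof.* Put $\theta=24\delta/\epsilon$. If $\theta\ge1$, take $T=V$ and the best $\phi$. Then $I(V;T)\le\ln a\le a\theta^2$.

Now let $\theta<1$. We use randomized response [20]: $T$ equals $V$ with probability $\theta$, and is otherwise uniform on the alphabet of $V$. Each conditional law of $T$ has $\chi^2$-divergence at most $a\theta^2$ from the uniform law. Hence $I(V;T)\le a\theta^2$, as required. We now approximate the test channel by one that can be generated from $(U,T)$.

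Write $Q(\widehat m|u)=p(\widehat m|u)$ and
$$p(\widehat m|u,v)=Q(\widehat m|u)\big(1+h(u,v,\widehat m)\big),$$
with $h=0$ where this leaves it undefined. Let $\mathbb E'$ denote expectation under $p(u,v)Q(\widehat m|u)$. Relative entropy dominates the squared distance $d^2$ of Appendix A, so
$$\mathbb E'(\sqrt{1+h}-1)^2\le\delta.$$
Put $\tau=\theta/4=6\delta/\epsilon$. When $|h|>\tau$,
$$(\sqrt{1+h}-1)^2\ge\frac{h^2}{4+2|h|}\ge\frac{\tau|h|}6.$$
It follows that $\mathbb E'\big[|h|\mathbf 1\{|h|>\tau\}\big]\le6\delta/\tau=\epsilon$.

Truncate $h$ and recenter it:
$$h_1=h\,\mathbf 1\{|h|\le\tau\},\qquad h_2=h_1-\sum_{\widehat m}Q(\widehat m|u)\,h_1(u,v,\widehat m).$$
Then $|h_2|\le2\tau$ and $\sum_{\widehat m}Qh_2=0$. Since also $\sum_{\widehat m}Qh=0$, we have $\mathbb E'|h-h_2|\le2\epsilon$. Thus $Q(1+h_2)$ is a channel, and using it in place of $p(\widehat m|u,v)$ changes the joint law by at most $\epsilon$ in total variation. The expectation of $\Lambda$ increases by at most $\epsilon$.

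Let $\bar h(u,\widehat m)$ be the unweighted average of $h_2(u,v,\widehat m)$ over $v$. Define the decoder
$$R(\widehat m|u,t)=Q(\widehat m|u)\Big[1+\frac{h_2(u,t,\widehat m)-(1-\theta)\bar h(u,\widehat m)}\theta\Big].$$
It sums to one over $\widehat m$. It is nonnegative, because the numerator has absolute value at most $4\tau=\theta$. Given $U=u$ and $V=v$, the mean of $h_2(u,T,\widehat m)$ is
$$\theta h_2(u,v,\widehat m)+(1-\theta)\bar h(u,\widehat m).$$
So $R$ applied to $(U,T)$ produces exactly the channel $Q(1+h_2)$. The best deterministic function $\phi$ of $(U,T)$ does at least as well as $R$. ∎
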